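\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,algorithm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\tz}{\widetilde{\bm{z}}}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\intr}{\mathrm{int}\,}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{A Short Convergence Proof for the Inexact Bregman Proximal Gradient Method and its Inertial Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
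\maketitle

\begin{abstract}
Yang and Toh introduced an inexact Bregman proximal gradient method (iBPGM) and an inertial variant (v-iBPGM), each with an absolute and a partial relative stopping criterion, and proved the convergence rates $\mathcal{O}(1/k)$ and $\mathcal{O}(1/k^{\gamma})$. We derive all their convergence theorems, including the explicit bounds, from two elementary lemmas. The inertial variant needs no one-step analysis of its own: its step is an iBPGM step for a contracted objective, and the stopping criteria match exactly. The averaged, last and inertial iterates then obey the same scalar recursion under either criterion. For the last iterate under the relative criterion, a short argument with the Bregman--Moreau envelope replaces the original case analysis. It also gives the $\mathcal{O}(1/k)$ rate for every admissible tolerance, whereas the original theorem needs an extra summability hypothesis on the upper half of that range.
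\end{abstract}

\section{Introduction}

The subject of this paper is the convex composite problem
\begin{equation}\label{pro}
\min_{\bx\in\mathcal{Q}}~F(\bx):=P(\bx)+f(\bx).
\end{equation}
Here $\mathcal{Q}$ is a closed convex subset of a finite dimensional Euclidean space $\mathbb{E}$ with $\intr\mathcal{Q}\neq\emptyset$, both $P$ and $f$ are proper, closed and convex, and $f$ is differentiable on $\intr\mathcal{Q}$. The Bregman proximal gradient method moves from $\bx^k$ to the solution of
\begin{equation}\label{subpro}
\min_{\bx}~P(\bx)+\ip{\nabla f(\bx^k)}{\bx-\bx^k}+\lambda\D(\bx,\bx^k),
\end{equation}
where $\D$ is the Bregman distance of a kernel $\phi$. It converges at the rate $\mathcal{O}(1/k)$ when $f$ is smooth relative to $\phi$ \cite{bbt,lfn,zls}. Under a stronger smoothness condition with an exponent $\gamma\geq1$, inertial variants reach $\mathcal{O}(1/k^{\gamma})$; see \cite{at,tseng} for $\gamma=2$ and \cite{gp,hrx} for general $\gamma$.

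Subproblem \eqref{subpro} often has to be solved iteratively. Yang and Toh \cite{yt} therefore proposed two inexact methods, the iBPGM and the v-iBPGM, and showed that the above rates survive under an absolute or a partial relative stopping criterion. Their analysis, the only one of these theorems that we know, uses seven lemmas. It derives a descent inequality for each method and then treats each combination of method, criterion and output sequence in turn. Our aim is to obtain the same theorems from one descent inequality and one recursion.

\subsection{Contributions}

\begin{itemize}[leftmargin=1cm]
\item[{\bf 1.}] We give a self-contained proof of the main results of \cite{yt}, with no added hypothesis and no loss in the constants. Our Theorem \ref{thm-rate} contains \cite[Theorems 3.1 and 3.2]{yt}, our Theorem \ref{thm-seq} contains \cite[Theorem 3.3]{yt}, and our Theorem \ref{thm-acc} contains \cite[Theorems 4.1--4.3]{yt}.

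\item[{\bf 2.}] We reduce the inertial step to the basic one. Replacing $f$ by $\theta_k^{-1}f((1-\theta_k)\bx^k+\theta_k\,\cdot\,)$ turns the inclusion and both stopping criteria of the iBPGM into those of the v-iBPGM. This removes the second descent computation \cite[Lemma 4.2]{yt}. The bounds of \cite{yt} for all three output sequences then come from the single recursion \eqref{rec}.

\item[{\bf 3.}] Under the relative criterion with tolerance $\sigma$, convergence of the last function value is proved in \cite{yt} in three separate cases. Its $\mathcal{O}(1/k)$ rate requires $\sigma\leq\frac{\lambda-L}{2\lambda}$ or a summability condition on the iterates. We replace the cases by one inequality, \eqref{env}, which holds for all admissible tolerances $\sigma<\frac{\lambda-L}{\lambda}$.
\end{itemize}

\subsection{Related works}

The contracted objective, and the two convexity estimates that compare it with $F$, are due to Doikov and Nesterov \cite{dn}, who minimize its Bregman regularization by an inner method. Our observation is that a single iBPGM step on it reproduces the v-iBPGM with all its error terms. Gutman and Pe\~na \cite{gp} unified the averaged and inertial rates by another route, a perturbed Fenchel duality. Their framework assumes exact subproblem solutions and, for the step sizes considered here, corresponds to $\hth_k=0$ for $k\geq1$ in \eqref{theta}.

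Lemma \ref{lem-step} is the descent inequality \cite[Lemma 2.4]{yt} with the stopping criterion built in. We prove it through the cancellation that underlies the three points identity of Chen and Teboulle \cite{ct}. The telescoping in Lemma \ref{lem-rec} is the usual one for inertial methods \cite{hrx,tseng}, and its treatment of nonoptimal comparison points shortens that of \cite{yt}. Weighting the descent inequality by $k$ to reach the last iterate is classical \cite{bg,ct}. The proof of Theorem \ref{thm-seq} is the standard Fej\'er argument, as in \cite{bbt,ss,yt}.

A Moreau envelope whose parameter decreases along the run is used as a potential by Condat and Richt\'arik \cite{cr} for proximal stochastic gradient descent; they credit an earlier envelope bound to Grimmer and Shen. The moving reference points of Zamani and Glineur \cite{zg} are closely related. We use a Bregman version of this device to absorb relative errors. The resulting bound \eqref{last-new} appears to be new.

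\subsection{Organization}

Section \ref{sec-pre} contains the assumptions and the two lemmas. Sections \ref{sec-basic} and \ref{sec-acc} treat the iBPGM and the v-iBPGM, and Section \ref{sec-con} concludes.

\section{Notation and preliminaries}\label{sec-pre}

For $\delta\geq0$, we write $\bm{v}\in\partial_{\delta}P(\bz)$ if $P(\bx)\geq P(\bz)+\ip{\bm{v}}{\bx-\bz}-\delta$ for all $\bx$. If a convex function $g$ is finite at $\bx$ and differentiable at $\bz$, we set
\[
\mathcal{D}_g(\bx,\bz):=g(\bx)-g(\bz)-\ip{\nabla g(\bz)}{\bx-\bz}\geq0.
\]
Let $\Omega:=\dom P\cap\dom\phi$. Assumptions \ref{asA}, \ref{asB} and \ref{asC} below are those of \cite{yt}, and the first is in force throughout.

\begin{assumption}\label{asA}
The functions $\phi,P,f:\mathbb{E}\to(-\infty,\infty]$ are proper, closed and convex, and the following hold.
\begin{itemize}[leftmargin=1.1cm]
\item[{\bf A1.}] The kernel $\phi$ is essentially smooth, it is strictly convex on $\intr\dom\phi$, and $\mathcal{Q}$ is the closure of its domain.
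\item[{\bf A2.}] The sets $\dom P$ and $\intr\mathcal{Q}$ intersect.
\item[{\bf A3.}] The function $f$ is finite on $\dom\phi$ and differentiable on $\intr\dom\phi$. For some $L\geq0$ and some closed convex set $\mathcal{X}\supseteq\Omega$, we have $\mathcal{D}_f(\bx,\bz)\leq L\D(\bx,\bz)$ whenever $\bx\in\mathcal{X}\cap\dom\phi$ and $\bz\in\mathcal{U}:=\mathcal{X}\cap\intr\dom\phi$.
\item[{\bf A4.}] The value $F^*:=\inf_{\mathcal{Q}}F$ is finite.
\item[{\bf A5.}] Every subproblem of the two methods has exactly one solution, and this solution belongs to $\intr\dom\phi$.
\end{itemize}
\end{assumption}

Condition A5 serves only to guarantee that the iterates exist. Put $e(\bx):=F(\bx)-F^*$. Then
\begin{equation}\label{inf}
\inf_{\bx\in\Omega}e(\bx)=0.
\end{equation}
Indeed, $\Omega\subseteq\mathcal{Q}$, and $\intr\mathcal{Q}=\intr\dom\phi$ by convexity. Take $\bm{p}\in\dom P\cap\intr\mathcal{Q}$ and any $\bx\in\mathcal{Q}\cap\dom F$. For $t\in(0,1]$, the point $(1-t)\bx+t\bm{p}$ lies in $\Omega$ and has value at most $(1-t)F(\bx)+tF(\bm{p})$, which tends to $F(\bx)$ as $t\to0$.

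The first lemma describes one inexact step for an arbitrary smooth part $g$.

\begin{lemma}[\textbf{One step}]\label{lem-step}
Let $\bz,\bz^+\in\intr\dom\phi$, $\tz\in\Omega$, $\mu>0$ and $\delta,\varepsilon,\sigma,\ell\geq0$. Let $g$ be convex, finite on $\Omega$ and differentiable at $\bz$. Suppose that
\begin{gather}
\Delta\in\partial_{\delta}P(\tz)+\nabla g(\bz)+\mu\big(\nabla\phi(\bz^+)-\nabla\phi(\bz)\big),\label{incl}\\
\mu^{-1}\delta+\D(\tz,\bz^+)\leq\varepsilon+\sigma\D(\tz,\bz),\qquad
\mathcal{D}_g(\tz,\bz)\leq\ell\,\D(\tz,\bz).\label{tol}
\end{gather}
Then $G:=P+g$ satisfies, for all $\bx\in\Omega$,
\[
G(\tz)+(\mu-\ell-\mu\sigma)\D(\tz,\bz)\leq G(\bx)+\mu\D(\bx,\bz)-\mu\D(\bx,\bz^+)+\mu\varepsilon+\ip{\Delta}{\tz-\bx}.
\]
\end{lemma}
\begin{proof}
Consider on $\Omega$ the function
\[
\Psi(\bx):=G(\bx)-\mathcal{D}_g(\bx,\bz)+\mu\D(\bx,\bz)-\mu\D(\bx,\bz^+)-\ip{\Delta}{\bx}.
\]
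The terms $g(\bx)$ and $\phi(\bx)$ cancel, so $\Psi(\bx)$ equals $P(\bx)-\ip{\bm{v}}{\bx}$ up to a constant, where $\bm{v}:=\Delta-\nabla g(\bz)-\mu(\nabla\phi(\bz^+)-\nabla\phi(\bz))$. By \eqref{incl}, $\bm{v}\in\partial_{\delta}P(\tz)$, and hence $\Psi(\tz)\leq\Psi(\bx)+\delta$. Inserting \eqref{tol} and $\mathcal{D}_g(\bx,\bz)\geq0$ gives the claim.
\end{proof}

For the second lemma, let $\gamma\geq1$ and $\alpha\geq\gamma+1$. As in \cite{yt}, we consider weights $\theta_k\in(0,1]$ with
\begin{equation}\label{theta}
\theta_{-1}=\theta_0=1,\qquad
\theta_k\leq\frac{\alpha-1}{k+\alpha-1},\qquad
\hth_k:=\frac{1}{\theta_{k-1}^{\gamma}}-\frac{1-\theta_k}{\theta_k^{\gamma}}\geq0\qquad(k\geq0).
\end{equation}

\begin{lemma}[\textbf{One recursion}]\label{lem-rec}
Let \eqref{theta} hold, and let $\lambda>0$, $V_k\geq0$, $\bz^k\in\intr\dom\phi$ and $\rho_k:\Omega\to\mathbb{R}$. Suppose that, for all $k\geq0$ and $\bx\in\Omega$,
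\begin{equation}\label{rec}
V_{k+1}\leq(1-\theta_k)V_k+\theta_ke(\bx)+\theta_k^{\gamma}\big(\lambda\D(\bx,\bz^k)-\lambda\D(\bx,\bz^{k+1})+\rho_k(\bx)\big).
\end{equation}
\begin{itemize}
\item[{\rm(i)}] For all such $k$ and $\bx$,
\[
V_{k+1}-e(\bx)\leq\theta_k^{\gamma}\Big(\lambda\D(\bx,\bz^0)+e(\bx)\sum_{i=1}^k\hth_i+\sum_{i=0}^k\rho_i(\bx)\Big).
\]
\item[{\rm(ii)}] If $k^{-\gamma}\sum_{i<k}\rho_i(\bx)\to0$ for every $\bx\in\Omega$, then $V_k\to0$.
\item[{\rm(iii)}] If $\bx^*\in\Omega$ solves \eqref{pro} and $\sum\rho_k(\bx^*)$ converges, then $V_k=\mathcal{O}(1/k^{\gamma})$.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Statements (i) and (iii)}. Subtract $e(\bx)$ from \eqref{rec} and divide by $\theta_k^{\gamma}$. The resulting term $(1-\theta_k)\theta_k^{-\gamma}(V_k-e(\bx))$ vanishes for $k=0$. For $k\geq1$ it is at most $\theta_{k-1}^{-\gamma}(V_k-e(\bx))+\hth_ke(\bx)$, because $\hth_kV_k\geq0$. The inequalities now telescope to (i), and $\bx=\bx^*$ gives (iii).

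\textit{Statement (ii)}. From $(1-\theta_k)^{\gamma}\leq1-\theta_k\leq(\theta_k/\theta_{k-1})^{\gamma}$ we get $\theta_k^{-1}\leq\theta_{k-1}^{-1}+1$, so $\theta_k^{-1}\leq k+1$. Thus $\sum_{i=1}^k\hth_i=1-\theta_k^{-\gamma}+\sum_{i=1}^k\theta_i^{1-\gamma}\leq(k+1)^{\gamma}$. Since $\theta_k\leq\frac{\alpha-1}{k+1}$, statement (i) gives $\limsup V_k\leq(1+(\alpha-1)^{\gamma})e(\bx)$ for all $\bx\in\Omega$. Now use \eqref{inf}.
\end{proof}

The choice $\gamma=1$, $\alpha=2$, $\theta_k=\frac{1}{k+1}$ ($k\geq0$) satisfies \eqref{theta} with $\hth_k=0$ for $k\geq1$. In this case \eqref{rec} reads
\begin{equation}\label{rec1}
(k+1)V_{k+1}\leq kV_k+e(\bx)+\lambda\D(\bx,\bz^k)-\lambda\D(\bx,\bz^{k+1})+\rho_k(\bx).
\end{equation}

\section{The inexact Bregman proximal gradient method}\label{sec-basic}

Algorithm \ref{alg1} recalls the first method of Yang and Toh.

\begin{algorithm}[ht]
\caption{The iBPGM of \cite{yt}}\label{alg1}
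\textbf{Input:} $\bx^0\in\mathcal{U}$, $\tx^0\in\Omega$ and $\lambda>0$. For (AbSC), $\lambda\geq L$ and tolerances $\varepsilon_k\geq0$. For (ReSC), $\lambda>L$ and $0\leq\sigma<\frac{\lambda-L}{\lambda}$.

\textbf{For} $k=0,1,\ldots$, compute $\bx^{k+1}\in\mathcal{U}$, $\tx^{k+1}\in\Omega$, $\Delta^k\in\mathbb{E}$ and $\delta_k\geq0$ that satisfy
\[
\Delta^k\in\partial_{\delta_k}P(\tx^{k+1})+\nabla f(\bx^k)+\lambda\big(\nabla\phi(\bx^{k+1})-\nabla\phi(\bx^k)\big)
\]
and the chosen stopping criterion:
\[
\begin{aligned}
&\textbf{(AbSC)}\quad\|\Delta^k\|+\lambda^{-1}\delta_k+\D(\tx^{k+1},\bx^{k+1})\leq\varepsilon_k,\\
&\textbf{(ReSC)}\quad\Delta^k=0,\quad\lambda^{-1}\delta_k+\D(\tx^{k+1},\bx^{k+1})\leq\sigma\D(\tx^{k+1},\bx^k).
\end{aligned}
\]
\end{algorithm}

We set $\sigma:=0$ under (AbSC) and $\varepsilon_k:=0$ under (ReSC), and write
\[
\kappa:=\lambda-L-\lambda\sigma,\qquad d_k:=\D(\tx^k,\bx^k).
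\]
Then $\kappa\geq0$, with $\kappa>0$ under (ReSC), and either criterion implies
\begin{equation}\label{both}
\|\Delta^k\|\leq\varepsilon_k,\qquad\lambda^{-1}\delta_k+d_{k+1}\leq\varepsilon_k+\sigma\D(\tx^{k+1},\bx^k).
\end{equation}
Hence Lemma \ref{lem-step} with $(g,\mu,\ell)=(f,\lambda,L)$ shows that, for all $\bx\in\Omega$,
\begin{equation}\label{step}
e(\tx^{k+1})+\kappa\D(\tx^{k+1},\bx^k)\leq e(\bx)+\lambda\D(\bx,\bx^k)-\lambda\D(\bx,\bx^{k+1})+\lambda\varepsilon_k+\ip{\Delta^k}{\tx^{k+1}-\bx}.
\end{equation}

\subsection{Convergence rates of the iBPGM}

We abbreviate the error terms in the bounds of \cite{yt} as
\[
\begin{aligned}
\xi_k(\bx)&:=(\|\bx\|+\lambda)\varepsilon_k+|\ip{\Delta^k}{\tx^{k+1}}|,\\
\zeta_k(\bx)&:=(\|\bx\|+2\lambda)(k+1)\varepsilon_k+|\ip{\Delta^k}{\tx^{k+1}}|+k|\ip{\Delta^k}{\tx^{k+1}-\tx^k}|.
\end{aligned}
\]
Both vanish under (ReSC), and $\xi_k(\bx)$ bounds the sum of the last two terms of \eqref{step}. The sequence $\xi_k(\bx)$ is summable, or has averages tending to zero, exactly when this is true of both $\varepsilon_k$ and $|\ip{\Delta^k}{\tx^{k+1}}|$. The same holds for $\zeta_k(\bx)$, with $k\varepsilon_k$ and its two inner product terms. These termwise conditions are the hypotheses of \cite{yt}. As they do not depend on $\bx$, we omit $\bx$ when stating them.

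\begin{theorem}[\textbf{Convergence rates of the iBPGM}]\label{thm-rate}
Under Assumption \ref{asA}, the iterates of Algorithm \ref{alg1} have the following properties, where $k\geq0$ and $\bx\in\Omega$ are arbitrary.
\begin{itemize}
\item[{\rm(i)}] (\textbf{Summability}) Under either criterion,
\[
\sum_{i=0}^k\big(e(\tx^{i+1})+\kappa\D(\tx^{i+1},\bx^i)\big)\leq\lambda\D(\bx,\bx^0)+(k+1)e(\bx)+\sum_{i=0}^k\xi_i(\bx).
\]
If \eqref{pro} has a solution in $\dom\phi$ and $\sum\xi_k<\infty$, then $\sum e(\tx^k)$, $\sum\kappa\D(\tx^{k+1},\bx^k)$ and $\sum d_k$ are finite.

\item[{\rm(ii)}] (\textbf{Averaged iterate}) Under either criterion, $\overline{\bx}^k:=\frac1k\sum_{i=1}^k\tx^i$ satisfies
\[
F(\overline{\bx}^{k+1})-F(\bx)\leq\frac{1}{k+1}\Big(\lambda\D(\bx,\bx^0)+\sum_{i=0}^k\xi_i(\bx)\Big).
\]
If $\frac1k\sum_{i<k}\xi_i\to0$, then $F(\overline{\bx}^k)\to F^*$. If \eqref{pro} has a solution in $\dom\phi$ and $\sum\xi_k<\infty$, then $F(\overline{\bx}^k)-F^*=\mathcal{O}(1/k)$.

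\item[{\rm(iii)}] (\textbf{Last iterate, absolute criterion}) Under (AbSC),
\[
F(\tx^{k+1})-F(\bx)\leq\frac{1}{k+1}\Big(\lambda\D(\bx,\bx^0)+\sum_{i=0}^k\zeta_i(\bx)\Big).
\]
If $\frac1k\sum_{i<k}\zeta_i\to0$, then $F(\tx^k)\to F^*$. If \eqref{pro} has a solution in $\dom\phi$ and $\sum\zeta_k<\infty$, then $F(\tx^k)-F^*=\mathcal{O}(1/k)$.

\item[{\rm(iv)}] (\textbf{Last iterate, relative criterion}) Under (ReSC), let $b:=\lambda\sigma/\kappa$ and $s:=\max\{1,b\}$. If $\sigma>0$, then, with $c:=\lambda-\kappa/\sigma=2\lambda-(\lambda-L)/\sigma$,
\begin{equation}\label{last-old}
F(\tx^{k+1})-F(\bx)\leq\frac{1}{k+1}\Big((1+b)\lambda\D(\bx,\bx^0)+b(k+1)e(\bx)+c\sum_{i=0}^kid_{i+1}\Big).
\end{equation}
Moreover, for every admissible $\sigma$,
\begin{equation}\label{last-new}
F(\tx^{k+1})-F^*\leq s\Big(e(\bx)+\frac{\lambda\D(\bx,\bx^0)}{k+s}\Big).
\end{equation}
Consequently $F(\tx^k)\to F^*$, and the rate is $\mathcal{O}(1/k)$ if \eqref{pro} has a solution in $\dom\phi$.
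\end{itemize}
\end{theorem}
\begin{proof}
\textit{Statement (i)}. Sum \eqref{step}, and then take $\bx$ to be a solution. The summability of $d_k$ follows from \eqref{both}, since $\sigma=0$ or $\kappa>0$.

\textit{Statement (ii)}. Let $V_0:=0$ and $V_k:=e(\overline{\bx}^k)$ for $k\geq1$. Convexity gives $(k+1)V_{k+1}\leq kV_k+e(\tx^{k+1})$. By \eqref{step}, recursion \eqref{rec1} holds with $\bz^k=\bx^k$ and $\rho_k=\xi_k$. Apply Lemma \ref{lem-rec}.

\textit{Statement (iii)}. Let $V_k:=e(\tx^k)+\lambda d_k$ and $\omega_k:=\lambda\varepsilon_k+\lambda d_{k+1}-\kappa\D(\tx^{k+1},\bx^k)$. Under either criterion, \eqref{step} at the points $\bx$ and $\tx^k$ gives
\[
\begin{aligned}
V_{k+1}&\leq e(\bx)+\lambda\D(\bx,\bx^k)-\lambda\D(\bx,\bx^{k+1})+\omega_k+\ip{\Delta^k}{\tx^{k+1}-\bx},\\
V_{k+1}&\leq V_k+\omega_k+\ip{\Delta^k}{\tx^{k+1}-\tx^k}.
\end{aligned}
\]
The first line plus $k$ times the second is \eqref{rec1}, with $\bz^k=\bx^k$ and
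\begin{equation}\label{rho}
\rho_k(\bx)=(k+1)\omega_k+\ip{\Delta^k}{\tx^{k+1}-\bx}+k\ip{\Delta^k}{\tx^{k+1}-\tx^k}.
\end{equation}
Under (AbSC) we have $\omega_k\leq2\lambda\varepsilon_k$, so $\rho_k$ may be replaced by its upper bound $\zeta_k$. Apply Lemma \ref{lem-rec} and use $0\leq e(\tx^k)\leq V_k$.

\textit{Statement (iv)}. Under (ReSC) we have $\Delta^k=0$, $\varepsilon_k=0$ and
\begin{equation}\label{rel}
\lambda d_{k+1}\leq\lambda\sigma\D(\tx^{k+1},\bx^k)=b\kappa\D(\tx^{k+1},\bx^k).
\end{equation}
If $\sigma>0$, then $\omega_k\leq cd_{k+1}$ and $c\leq\lambda$, so \eqref{rho} is at most $ckd_{k+1}+b\kappa\D(\tx^{k+1},\bx^k)$. Insert this into Lemma \ref{lem-rec}(i), and bound the sum of the last terms by statement (i). This proves \eqref{last-old}.

For \eqref{last-new}, consider the Bregman--Moreau envelope
\[
H_t(\bz):=\inf_{\bx\in\Omega}\Big\{e(\bx)+\frac{\lambda}{t}\D(\bx,\bz)\Big\},\qquad t>0.
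\]
Let $t\geq s$. By \eqref{rel}, the value $H_t(\bx^{k+1})\leq e(\tx^{k+1})+\lambda d_{k+1}/t$ does not exceed the left side of \eqref{step}. This fact and the definition of $H_t$ give, for all $\bx\in\Omega$,
\[
H_t(\bx^{k+1})\leq e(\bx)+\lambda\D(\bx,\bx^k)-\lambda\D(\bx,\bx^{k+1}),\qquad
tH_t(\bx^{k+1})\leq te(\bx)+\lambda\D(\bx,\bx^{k+1}).
\]
Add the two inequalities, divide by $t+1$ and take the infimum over $\bx$:
\begin{equation}\label{env}
H_t(\bx^{k+1})\leq H_{t+1}(\bx^k)\qquad(t\geq s).
\end{equation}
Using in turn \eqref{step}, the inequality $e\leq se$ on $\Omega$, and \eqref{env}, we obtain
\[
e(\tx^{k+1})\leq H_1(\bx^k)\leq sH_s(\bx^k)\leq sH_{s+k}(\bx^0).
\]
This proves \eqref{last-new}. The limit follows from \eqref{inf}, and the rate from taking $\bx$ to be a solution.
\end{proof}

\begin{remark}[\textbf{Comments on the range of $\sigma$}]
The rate in (iv) can fail at the excluded value $\sigma=\frac{\lambda-L}{\lambda}$. On $\mathbb{R}$, take $\phi(x)=P(x)=x^2/2$, $f=0$, $L=0$, $\lambda=\sigma=1$ and $x^0=1$. Both the idle step $(x^{k+1},\widetilde{x}^{k+1})=(x^k,0)$ and the exact step $(x^k/2,x^k/2)$ satisfy the inclusion and (ReSC) with $\delta_k=0$. If the exact step is taken only at $k=8^j$, $j\geq1$, then $k\,e(\widetilde{x}^{k+1})=2^{j-1}$ at these indices.
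\end{remark}

\subsection{Convergence of the iterates}

For the iterates themselves, more is required of the kernel.

\begin{assumption}\label{asB}
The kernel $\phi$ has the following properties.
\begin{itemize}[leftmargin=1.1cm]
\item[{\bf B1.}] Its domain is $\mathcal{Q}$.
\item[{\bf B2.}] For each $\bx\in\mathcal{Q}$, the function $\D(\bx,\cdot)$ on $\intr\mathcal{Q}$ has bounded sublevel sets.
\item[{\bf B3.}] If $\by^k\in\intr\mathcal{Q}$ and $\by^k\to\by$, then $\D(\by,\by^k)\to0$.
\item[{\bf B4.}] If $\by^k\in\intr\mathcal{Q}$ and $\by^k\to\by$, then every bounded sequence $\{\bu^k\}\subseteq\mathcal{Q}$ with $\D(\bu^k,\by^k)\to0$ converges to $\by$.
\end{itemize}
\end{assumption}

\begin{theorem}[\textbf{Sequential convergence of the iBPGM}]\label{thm-seq}
Let Assumptions \ref{asA} and \ref{asB} hold, and run Algorithm \ref{alg1} with (ReSC), or with (AbSC) and $\sum\varepsilon_k<\infty$. If \eqref{pro} has a solution and $\{\tx^k\}$ is bounded, then $\{\bx^k\}$ and $\{\tx^k\}$ converge to one and the same solution.
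\end{theorem}
\begin{proof}
By B1, all solutions lie in $\Omega$. Since $\{\tx^k\}$ is bounded and $\|\Delta^k\|\leq\varepsilon_k$, we have $\sum\xi_k<\infty$. So $e(\tx^k)\to0$ and $d_k\to0$ by Theorem \ref{thm-rate}(i). For any solution $\bx^*$, summing \eqref{step} gives
\begin{equation}\label{fejer}
\lambda\D(\bx^*,\bx^n)\leq\lambda\D(\bx^*,\bx^k)+\sum_{i\geq k}\xi_i(\bx^*)\qquad(n\geq k).
\end{equation}
By B2, $\{\bx^k\}$ is bounded; let $\bx^{k_j}\to\bx^{\infty}\in\mathcal{Q}$. Then $\tx^{k_j}\to\bx^{\infty}$ by B4, so $\bx^{\infty}$ is a solution by the lower semicontinuity of $F$. Take $\bx^*=\bx^{\infty}$ and $k=k_j$ in \eqref{fejer}. The right side tends to zero by B3, and hence $\D(\bx^{\infty},\bx^n)\to0$. Now B4 with $\bu^k\equiv\bx^{\infty}$ shows that $\bx^{\infty}$ is the only cluster point of $\{\bx^k\}$. Thus $\bx^k\to\bx^{\infty}$, and $\tx^k\to\bx^{\infty}$ by B4 again.
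\end{proof}

\section{The inertial variant of the iBPGM}\label{sec-acc}

The second method of Yang and Toh, recalled in Algorithm \ref{alg2}, relies on their restricted form of a smoothness condition from \cite{gp}.

\begin{assumption}\label{asC}
There are $\tau>0$ and $\gamma\geq1$ such that, for all $\bx,\tz\in\Omega$, $\bz\in\mathcal{U}$ and $\theta\in(0,1]$,
\[
\mathcal{D}_f\big((1-\theta)\bx+\theta\tz,\,(1-\theta)\bx+\theta\bz\big)\leq\tau L\theta^{\gamma}\D(\tz,\bz).
\]
\end{assumption}

\begin{algorithm}[ht]
\caption{The v-iBPGM of \cite{yt}}\label{alg2}
\textbf{Input:} $\bx^0\in\Omega$, $\bz^0\in\mathcal{U}$, weights satisfying \eqref{theta}, and $\lambda>0$ with $\lambda\geq\tau L$. For (AbSC$'$), tolerances $\varepsilon_k\geq0$. For (ReSC$'$), $0\leq\sigma\leq\frac{\lambda-\tau L}{\lambda}$.

\textbf{For} $k=0,1,\ldots$:
\begin{itemize}[leftmargin=1.8cm]
\item[\textbf{Step 1}.] Set $\by^k=(1-\theta_k)\bx^k+\theta_k\bz^k$ and $\mu_k=\lambda\theta_k^{\gamma-1}$.
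\item[\textbf{Step 2}.] Compute $\bz^{k+1}\in\mathcal{U}$, $\tz^{k+1}\in\Omega$, $\Delta^k\in\mathbb{E}$ and $\delta_k\geq0$ that satisfy
\[
\Delta^k\in\partial_{\delta_k}P(\tz^{k+1})+\nabla f(\by^k)+\mu_k\big(\nabla\phi(\bz^{k+1})-\nabla\phi(\bz^k)\big)
\]
and the chosen stopping criterion:
\[
\begin{aligned}
&\textbf{(AbSC$'$)}\quad\|\Delta^k\|+\mu_k^{-1}\delta_k+\D(\tz^{k+1},\bz^{k+1})\leq\varepsilon_k,\\
&\textbf{(ReSC$'$)}\quad\Delta^k=0,\quad\mu_k^{-1}\delta_k+\D(\tz^{k+1},\bz^{k+1})\leq\sigma\D(\tz^{k+1},\bz^k).
\end{aligned}
\]
\item[\textbf{Step 3}.] Set $\bx^{k+1}=(1-\theta_k)\bx^k+\theta_k\tz^{k+1}$.
\end{itemize}
\end{algorithm}

As before, we set $\sigma:=0$ under (AbSC$'$) and $\varepsilon_k:=0$ under (ReSC$'$). The error terms are now
\[
\rho_k(\bx):=\big(\lambda+\|\bx\|\theta_k^{1-\gamma}\big)\varepsilon_k+\theta_k^{1-\gamma}|\ip{\Delta^k}{\tz^{k+1}}|,\qquad
\eta_k:=\theta_k^{1-\gamma}\big(\varepsilon_k+|\ip{\Delta^k}{\tz^{k+1}}|\big).
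\]
Under (ReSC$'$) both vanish, so the conditions on $\eta_k$ below hold automatically.

\begin{theorem}[\textbf{Convergence rate of the v-iBPGM}]\label{thm-acc}
Under Assumptions \ref{asA} and \ref{asC}, and with either criterion, the iterates of Algorithm \ref{alg2} have the following properties.
\begin{itemize}
\item[{\rm(i)}] For all $k\geq0$ and $\bx\in\Omega$,
\[
F(\bx^{k+1})-F(\bx)\leq\Big(\frac{\alpha-1}{k+\alpha-1}\Big)^{\gamma}\Big(\lambda\D(\bx,\bz^0)+e(\bx)\sum_{i=0}^k\hth_i+\sum_{i=0}^k\rho_i(\bx)\Big).
\]
\item[{\rm(ii)}] If $k^{-\gamma}\sum_{i<k}\eta_i\to0$, then $F(\bx^k)\to F^*$ and every cluster point of $\{\bx^k\}$ solves \eqref{pro}.
\item[{\rm(iii)}] If \eqref{pro} has a solution in $\dom\phi$ and $\sum\eta_k<\infty$, then $F(\bx^k)-F^*=\mathcal{O}(1/k^{\gamma})$.
\end{itemize}
\end{theorem}
\begin{proof}
By convexity and $\theta_k>0$, we have $\bx^k\in\Omega$ and $\by^k\in\intr\dom\phi$ for all $k$. Fix $k$ and define the contracted function
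\[
g(\bu):=\theta_k^{-1}f\big((1-\theta_k)\bx^k+\theta_k\bu\big),\qquad G:=P+g.
\]
Then $g$ is convex and finite on $\Omega$, and $\nabla g(\bz^k)=\nabla f(\by^k)$. By Assumption \ref{asC},
\[
\mathcal{D}_g(\tz^{k+1},\bz^k)=\theta_k^{-1}\mathcal{D}_f(\bx^{k+1},\by^k)\leq\ell\,\D(\tz^{k+1},\bz^k),\qquad\ell:=\tau L\theta_k^{\gamma-1}.
\]
So Step 2 is the step of Lemma \ref{lem-step} for $(g,\mu_k,\ell)$, and $\mu_k-\ell-\mu_k\sigma\geq0$. We use in turn the convexity of $P$, that lemma together with $\|\Delta^k\|\leq\varepsilon_k$, and the convexity of $f$. For all $\bx\in\Omega$, this gives
\[
\begin{aligned}
F(\bx^{k+1})&\leq(1-\theta_k)P(\bx^k)+\theta_kG(\tz^{k+1})\\
&\leq(1-\theta_k)P(\bx^k)+\theta_kG(\bx)+\theta_k^{\gamma}\big(\lambda\D(\bx,\bz^k)-\lambda\D(\bx,\bz^{k+1})+\rho_k(\bx)\big)\\
&\leq(1-\theta_k)F(\bx^k)+\theta_kF(\bx)+\theta_k^{\gamma}\big(\lambda\D(\bx,\bz^k)-\lambda\D(\bx,\bz^{k+1})+\rho_k(\bx)\big).
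\end{aligned}
\]
After subtracting $F^*$, this is \eqref{rec} with $V_k=e(\bx^k)$. Since $0\leq\rho_k(\bx)\leq(1+\lambda+\|\bx\|)\eta_k$, the bound, the limit and the rate follow from \eqref{theta} and the three statements of Lemma \ref{lem-rec}. In (ii), cluster points are solutions because $\mathcal{Q}$ is closed and $F$ is lower semicontinuous.
\end{proof}

\section{Concluding remarks}\label{sec-con}

The convergence theorems of \cite{yt} follow from one inequality for a single inexact step, applied to $f$ for the iBPGM and to a contraction of $f$ for the v-iBPGM. One recursion then serves the three output sequences under both stopping criteria. The envelope inequality \eqref{env} shows in addition that, under the relative criterion, the last iterate needs neither a smaller tolerance nor a summability hypothesis. Convergence of the whole inertial sequence, which was left open in \cite{yt}, is not addressed by these arguments.

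\end{document}
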